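\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\cspan}{\overline{\operatorname{span}}}
\newcommand{\F}{\mathcal F}
\newcommand{\Ball}{\mathbb B}

\begin{document}

\title[Preconditioning in place of viscosity]{Preconditioning in place of viscosity: strongly convergent forward-backward algorithms and a barrier for deterministic methods of Fej\'er type}
\author{Claude}
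\date{Autonomous unpublished manuscript}

\begin{abstract}
Forward-backward algorithms are usually made strongly convergent by adding a viscosity term. We show that the preconditioner can do this instead. In a separable Hilbert space, we add to a coercive preconditioner an arbitrarily small diagonal operator, which an explicit rule decreases along the run. For every solvable inclusion with a cocoercive forward operator, and under the usual summability condition on the inertia, the resulting algorithm converges strongly. Without inertia, it is Fej\'er monotone in the variable metric and converges linearly under metric subregularity. The same rule gives a strongly convergent form of FISTA whose bound on the objective is arbitrarily close to the classical one.

We also prove a converse in infinite dimension. Consider any weakly convergent deterministic algorithm, however adaptive, that uses gradients and resolvents. Suppose that its iterates, or auxiliary points of which they are averages, satisfy a Fej\'er inequality with summable errors known to the algorithm, in uniformly equivalent metrics of finite total variation. Then it fails to converge strongly for some smooth convex function. Consequently, if the metric may change by at most $\beta_n$ at step $n$, a deterministic Fej\'er monotone algorithm can converge strongly on all solvable smooth convex problems exactly when $\sum\beta_n=\infty$.
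\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real, separable, infinite-dimensional Hilbert space. Given a maximal monotone operator $A:H\to2^H$ and a cocoercive operator $B:H\to H$, we consider the monotone inclusion problem
\begin{equation}\label{incl}
\text{find }x\in H\text{ such that }0\in(A+B)x,
\end{equation}
whose solution set we denote by $\Omega$. Convex minimization, variational inequalities and many models of image restoration take this form. The basic method for \eqref{incl} is the forward-backward algorithm \cite{LM},
\begin{equation*}
x_{n+1}=(I+\lambda A)^{-1}(I-\lambda B)x_n .
\end{equation*}
Lorenz and Pock \cite{LP} combined it with inertia and with a preconditioner $M$. Writing
\[
J_M=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B),\qquad y_n=x_n+\theta_n(x_n-x_{n-1}),
\]
their iteration is $x_{n+1}=J_My_n$. Dixit et al.\ \cite{Dixit} then studied the normal $S$-iteration
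\begin{equation}\label{normalS}
x_{n+1}=J_M\big((1-\alpha_n)y_n+\alpha_nJ_My_n\big).
\end{equation}
The convergence theorems for these methods give weak convergence. To obtain strong convergence, Alt\i parmak and Karahan \cite{AK} appended a viscosity step in the sense of Halpern \cite{Halpern} and Moudafi \cite{Moudafi}:
\begin{equation}\label{visc}
z_n=J_M\big((1-\alpha_n)y_n+\alpha_nJ_My_n\big),\qquad x_{n+1}=\beta_nf(z_n)+(1-\beta_n)J_Mz_n .
\end{equation}
Here $f$ is a contraction, $\beta_n\to0$ and $\sum\beta_n=\infty$. (Their theorem also lists a positive lower bound on $\beta_n$, which has to be dropped.)

The viscosity step has a cost. If $A=0$, $B=M=I$, $\lambda=1$ and $f\equiv u\ne0$, then \eqref{normalS} finds the solution in one step, whereas \eqref{visc} gives $x_{n+1}=\beta_nu$, so its errors are not even summable. This raises two questions. Could a better choice of inertia, inner steps or step sizes make a method such as \eqref{normalS} strongly convergent? If not, can the preconditioner do so?

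Negative answers to the first question have been found one method at a time. Genel and Lindenstrauss \cite{GL} treated averaged iterations, G\"uler \cite{Guler} the proximal point algorithm, Hundal \cite{Hundal} alternating projections, and B\`ui and Combettes \cite{BuiC} the Douglas--Rachford algorithm. Examples for Ces\`aro means \cite{BT} and for FISTA \cite{Fweak} appeared in 2026. Each of these works concerns a specified recursion. On the positive side, the standard devices are viscosity, Tikhonov terms, and Haugazeau's projection step \cite{BC01,SS}. All of them draw the iterates towards a distinguished solution and give up Fej\'er monotonicity. Variable preconditioners were analysed by Combettes and V\~u \cite{CV1,CV2}, who obtained weak convergence in general and strong convergence under additional assumptions on the problem, such as demiregularity.

In this paper we answer both questions.

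\begin{enumerate}
\item[(1)] A coercive preconditioner $M$ in \eqref{normalS} can be replaced by explicit decreasing preconditioners $M_n$, arbitrarily close to $M$, so that the algorithm converges strongly under the usual hypotheses for weak convergence (Theorem \ref{strong}). There is no anchor or regularization term. The same idea applies to FISTA (Theorem \ref{fista}).
\item[(2)] No deterministic algorithm of Fej\'er type converges strongly on all solvable smooth convex problems (Theorem \ref{barrier}). The class, given in Definition \ref{fejer}, requires a quadratic Lyapunov inequality with summable errors known to the algorithm, in uniformly equivalent metrics of finite total variation. It places no restriction on the form of the recursion, its memory, or the way its parameters depend on the run.
\end{enumerate}

Together, these results show that the condition $\sum\beta_n=\infty$ of \eqref{visc} reappears as the exact condition on how much the metric must be allowed to change (Corollary \ref{threshold}).

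Several ingredients come from earlier work. Weighted distances to finite-dimensional subspaces are familiar from Kadec's renorming \cite{DGZ}; here the subspaces are chosen along the run. The treatment of inertia follows Alvarez and Attouch \cite{AA}. The proof of (2) combines slowly turning cones, modelled on Hundal's example, with a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. Decreasing sequences of convex sets were encoded in a single operator by Neumann \cite{Neumann} in his study of computability.

Section 2 contains the definitions and basic lemmas, and Section 3 the main results. Sections 4 and 5 apply them to convex minimization and image restoration.

\section{Preliminaries}

The closed unit ball of $H$ is denoted by $\Ball$. For a bounded self-adjoint operator $G\succeq0$ we write $\ip xy_G=\ip{Gx}y$ and $\norm x_G^2=\ip{Gx}x$. A \emph{preconditioner} is a bounded self-adjoint operator $M$ that is coercive, that is, $M\succeq\mu I$ for some $\mu>0$. The operator $B$ is \emph{$M$-cocoercive} if
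\[
\norm{Bx-By}_{M^{-1}}^2\le\ip{Bx-By}{x-y}\qquad(x,y\in H).
\]
In that case $B$ is Lipschitz continuous and $A+B$ is maximal monotone.

We use the following standard facts \cite{BC}. The graph of a maximal monotone operator is sequentially closed in the weak$\times$strong topology. A nonnegative sequence satisfying $a_{n+1}\le a_n+b_n$, with $b_n\ge0$ summable, converges. If $\phi:H\to\mathbb R$ is convex and lower semicontinuous, its Moreau envelope
\[
h(y)=\min_v\big\{\phi(v)+\tfrac12\norm{y-v}^2\big\}
\]
is convex, has the same infimum and minimizers as $\phi$, and has the $1$-Lipschitz gradient $\nabla h(y)=y-\prox_\phi y$.

\begin{lemma}\label{descent}
Let $B$ be $M$-cocoercive, let $G\succeq M$ be a preconditioner and let $\lambda\in(0,1]$. Then $J_G$ is single-valued and defined on $H$. For $w\in H$, $p=J_Gw$ and $z\in\Omega$,
\begin{gather}
\norm{p-z}_G^2\le\norm{w-z}_G^2-\tfrac12\norm{w-p}_G^2,\label{desc}\\
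\lambda^{-1}G(w-p)-Bw+Bp\in(A+B)p.\label{resid}
\end{gather}
\end{lemma}

\begin{proof}
The operator $G^{-1}A$ is maximal monotone for $\ip\cdot\cdot_G$, so $J_G$ is well defined. By definition, $G(w-p)-\lambda Bw\in\lambda Ap$, which gives \eqref{resid}. Put $g=Bw-Bz$. Since $-Bz\in Az$ and $G^{-1}\preceq M^{-1}$,
\[
\ip{w-p}{p-z}_G\ge\lambda\ip g{p-z}\ge\lambda\big(\norm g_{G^{-1}}^2-\norm g_{G^{-1}}\norm{w-p}_G\big)\ge-\tfrac14\norm{w-p}_G^2 .
\]
Expanding $\norm{(w-p)+(p-z)}_G^2$ gives \eqref{desc}.
\end{proof}

The next two definitions describe the algorithms covered by our negative result.

\begin{definition}\label{algo}
Let $\F$ be the class of convex functions $h:H\to\mathbb R$ with $1$-Lipschitz gradient, with minimum value $0$, and whose set of minimizers $\Omega_h$ is a nonempty subset of $\Ball$.

A \emph{call} is a pair $(x,P)$, where $x\in H$ and $P\succeq0$ is bounded and self-adjoint. Its \emph{answer} consists of the unique point $y$ with $y+P\nabla h(y)=x$, together with $h(y)$ and $\nabla h(y)$. An \emph{algorithm} is a deterministic procedure which, for every $h\in\F$, makes finitely many calls in each iteration $n=0,1,\dots$ and then produces its $n$th output. Calls and outputs may depend in any way on the previous answers, but not otherwise on $h$.
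\end{definition}

The point $y$ equals $x-P^{1/2}w$, where $w$ minimizes $h(x-P^{1/2}w)+\frac12\norm w^2$, and it is unique by monotonicity of $\nabla h$. The choice $P=0$ evaluates a gradient, and $P=\lambda M^{-1}$ evaluates a preconditioned resolvent. The normalizations in $\F$ only strengthen a negative result.

\begin{definition}\label{fejer}
An algorithm is \emph{of Fej\'er type} if there is $\mu\in(0,1]$ with the following property. The $n$th output consists of points $x_n,u_n\in H$, numbers $\rho_n,\varepsilon_n\ge0$ and a preconditioner $\mu I\preceq M_n\preceq\mu^{-1}I$. With
\[
V_n(z)=\norm{u_n-z}_{M_n}^2+\rho_n,
\]
the following hold for every $h\in\F$:
\begin{enumerate}
\item[(F1)] $V_n(z)\le V_{n-1}(z)+\varepsilon_n$ for all $z\in\Omega_h$ and $n\ge1$;
\item[(F2)] $\sum_{n\ge1}\big(\varepsilon_n+\norm{M_n-M_{n-1}}\big)<\infty$;
\item[(F3)] $x_n$ converges weakly to a point $p\in\Omega_h$ which lies in the closed convex hull of $\{u_k:k\ge n\}$ for every $n$.
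\end{enumerate}
\end{definition}

The sum in (F2) may depend on $h$. A Fej\'er monotone method that converges weakly to a minimizer satisfies the definition with $u_n=x_n$, $M_n=I$ and $\rho_n=\varepsilon_n=0$. The additional freedom accommodates inertia, acceleration and averaging, as we verify in Section 4.

\begin{lemma}\label{limit}
For an algorithm of Fej\'er type and $h\in\F$, the sequence $\{u_n\}$ is bounded, $M_n$ converges in norm to an operator $G$, and there is $E\ge0$ such that
\[
\lim_{n\to\infty}V_n(z)=\norm{z-p}_G^2+E\qquad\text{for all }z\in\Omega_h .
\]
\end{lemma}

\begin{proof}
By (F1) and (F2), $M_n$ converges in norm and $V_n(z)$ converges for every $z\in\Omega_h$. Hence $\{u_n\}$ is bounded. The identity
\[
V_n(z)-V_n(p)=\norm{z-p}_{M_n}^2-2\ip{z-p}{u_n-p}_{M_n}
\]
shows that $\ip{z-p}{u_n-p}_G$ converges. If its limit were not zero, a hyperplane would strictly separate $p$ from a tail of $\{u_n\}$, contrary to (F3). Take $E=\lim V_n(p)$.
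\end{proof}

\section{Main Results}

We first define the new algorithm and prove that it converges strongly. We then show that its metric has to be allowed infinite total variation.

\subsection{Strong convergence by preconditioning}

Fix an orthonormal basis $e_1,e_2,\dots$ of $H$, and let $Q_N$ be the orthogonal projection onto $\cspan\{e_i:i>N\}$. Fix also numbers $\beta_n\in[0,1]$ with $\sum\beta_n=\infty$; the simplest choice is $\beta_n=1$. The following rule reads points $x_1,x_2,\dots$ one at a time and produces operators $S_1,S_2,\dots$. It lowers the metric on a block of coordinates after the iterate has acquired a sizeable component there.

\begin{definition}[Tail rule]\label{rule}
Put $S_0=I$. For each \emph{level} $m\ge1$, keep two integers $N_m\le N_m'$ and a number $c_m$, all initially $0$. At step $n\ge1$, level $m$ \emph{fires} if $m\le n$ and $\norm{Q_{N_m}x_n}>2/m$. In that case:
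\begin{enumerate}
\item[(a)] replace $N_m'$ by the least integer $N\ge N_m'$ with $\norm{Q_Nx_n}\le1/m$;
\item[(b)] put $R_{m,n}=Q_{N_m}-Q_{N_m'}$ and add $\beta_n$ to $c_m$;
\item[(c)] if now $c_m\ge1$, \emph{reset} the level by putting $N_m=N_m'$ and $c_m=0$.
\end{enumerate}
If level $m$ does not fire, put $R_{m,n}=0$. Finally, let
\begin{equation}\label{Sn}
S_n=S_{n-1}-\beta_n\sum_{m=1}^n2^{-m-1}R_{m,n}.
\end{equation}
\end{definition}

\begin{lemma}\label{compact}
The operators $S_n$ are diagonal, $I=S_0\succeq S_1\succeq\dots\succeq0$, and $\norm{S_n-S_{n-1}}\le\beta_n$. Suppose that $\{x_n\}$ is bounded and that, for some $z\in H$,
\begin{equation}\label{drops}
\sum_{n\ge1}\norm{x_n-z}_{S_{n-1}-S_n}^2<\infty .
\end{equation}
Then $\{x_n\}$ has a strongly convergent subsequence. If $\beta_n=1$ for all $n$, the whole sequence is relatively compact.
\end{lemma}

\begin{proof}
Fix $m$. The resets of level $m$ divide its firing times into periods. The $\beta_n$ of one period add up to at most $2$, and projections $R_{m,n}$ from different periods have orthogonal ranges. Therefore
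\begin{equation}\label{budget}
\sum_n\beta_nR_{m,n}\preceq2I .
\end{equation}
Together with \eqref{Sn}, this proves the first assertions.

When level $m$ fires, $\norm{R_{m,n}x_n}^2>4/m^2-1/m^2$. By \eqref{drops} and \eqref{budget},
\[
\frac3{m^2}\sum_{n:\ m\text{ fires}}\beta_n\le\sum_n\beta_n\norm{R_{m,n}x_n}^2\le2\sum_n\beta_n\norm{R_{m,n}(x_n-z)}^2+4\norm z^2<\infty .
\]
So level $m$ is reset finitely often, and $N_m$ has a final value $\bar N_m$. Since $\sum\beta_n=\infty$, we can choose $n_1<n_2<\cdots$ such that none of the levels $1,\dots,k$ fires at step $n_k$. Then $\norm{Q_{\bar N_m}x_{n_k}}\le2/m$ for $k\ge m$. Thus, for every $m$, the bounded sequence $\{x_{n_k}\}$ is eventually within $2/m$ of a finite-dimensional subspace. It is therefore relatively compact. If $\beta_n=1$, each level fires finitely often, and the same argument applies to the whole sequence.
\end{proof}

\begin{theorem}\label{strong}
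Let $M\succeq\mu I$ be a preconditioner, $A$ a maximal monotone operator and $B$ an $M$-cocoercive operator such that $\Omega\ne\emptyset$. Let $\lambda\in(0,1]$, $\sigma>0$ and $x_0,x_1\in H$. For $n\ge1$, let $S_n$ be obtained from $x_1,\dots,x_n$ by the tail rule, and define
\begin{equation}\label{new}
\left\{
\begin{array}{l}
M_n=M+\sigma S_n,\\
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
w_n=(1-\alpha_n)y_n+\alpha_nJ_{M_n}y_n,\\
x_{n+1}=J_{M_n}w_n .
\end{array}
\right.
\end{equation}
Assume that
\begin{enumerate}
\item[(i)] $\alpha_n\in[0,1]$ and $\theta_n\in[0,\theta]$ for some $\theta<1$;
\item[(ii)] $\sum\theta_n\norm{x_n-x_{n-1}}^2<\infty$;
\item[(iii)] $\beta_n\in[0,1]$ and $\sum\beta_n=\infty$.
\end{enumerate}
Then $\{x_n\}$ converges strongly to a point $p\in\Omega$. If $\theta_n=0$ for all $n$, the following also hold.
\begin{enumerate}
\item[(a)] For every $z\in\Omega$, the sequence $\norm{x_n-z}_{M_n}$, $n\ge1$, is nonincreasing. In particular, $\norm{x_k-z}_M^2\le(1+\sigma/\mu)\norm{x_n-z}_M^2$ whenever $k\ge n\ge1$.
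\item[(b)] If $A+B$ is metrically subregular at $p$, that is, $\dist(x,\Omega)\le c\dist(0,(A+B)x)$ for some $c>0$ and all $x$ near $p$, then the convergence is $R$-linear.
\end{enumerate}
\end{theorem}

Condition (ii) is the usual one for weak convergence \cite{AA,LP}. It can be enforced during the run by keeping $\theta_n\norm{x_n-x_{n-1}}^2\le n^{-2}$.

\begin{proof}
\textbf{Step 1: a recursive inequality.} Fix $z\in\Omega$. Put $M_0=M+\sigma I$, $d_n=x_n-x_{n-1}$ and
\begin{gather*}
a_n=\norm{x_n-z}_{M_n}^2,\qquad D_n=\norm{x_n-z}_{M_{n-1}-M_n}^2,\qquad\delta_n=a_n+D_n-a_{n-1},\\
\gamma_n=\tfrac12\norm{y_n-w_n}_{M_n}^2+\tfrac12\norm{w_n-x_{n+1}}_{M_n}^2 .
\end{gather*}
By convexity, \eqref{desc} and $\alpha_n^2\le\alpha_n$,
\[
\norm{w_n-z}_{M_n}^2\le\norm{y_n-z}_{M_n}^2-\tfrac12\norm{y_n-w_n}_{M_n}^2 .
\]
A second application of \eqref{desc} gives
\begin{equation}\label{basic}
a_{n+1}+D_{n+1}=\norm{x_{n+1}-z}_{M_n}^2\le\norm{y_n-z}_{M_n}^2-\gamma_n .
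\end{equation}
Moreover,
\[
\norm{y_n-z}_{M_n}^2=a_n+\theta_n\big(a_n-\norm{x_{n-1}-z}_{M_n}^2\big)+\theta_n(1+\theta_n)\norm{d_n}_{M_n}^2 .
\]
Let $\eta=(1-\theta)/2$. Since $0\preceq M_{n-1}-M_n\preceq\sigma I$, Young's inequality yields
\[
a_n-\norm{x_{n-1}-z}_{M_n}^2=\delta_n-D_n+\norm{x_n-z-d_n}_{M_{n-1}-M_n}^2\le\delta_n+\eta D_n+(1+\eta^{-1})\sigma\norm{d_n}^2 .
\]
Hence, with a constant $C$ that depends only on $\norm M$, $\sigma$ and $\theta$,
\begin{equation}\label{rec}
\delta_{n+1}+\gamma_n\le b_n:=\theta\delta_n^++\eta D_n+C\theta_n\norm{d_n}^2 .
\end{equation}

\textbf{Step 2: summability.} By \eqref{rec}, $\delta_{n+1}^+\le b_n$. Summing the definition of $b_n$ and using (ii), we find a constant $C_1$ such that, for every $N$,
\[
\sum_{n=1}^Nb_n\le\frac{\eta}{1-\theta}\sum_{n=1}^ND_n+C_1=\frac12\sum_{n=1}^ND_n+C_1 .
\]
Summing \eqref{rec} now gives
\[
a_{N+1}+\sum_{n=2}^{N+1}D_n+\sum_{n=1}^N\gamma_n\le a_1+\frac12\sum_{n=1}^ND_n+C_1 .
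\]
Thus $\{x_n\}$ is bounded, and $\sum D_n$, $\sum\gamma_n$ and $\sum b_n$ are finite. Since $a_{n+1}\le a_n+b_n$, the sequence $\norm{x_n-z}_{M_n}$ converges for every $z\in\Omega$. By \eqref{resid} and the Lipschitz continuity of $B$, there is $C_2$ such that
\begin{equation}\label{res0}
\dist\big(0,(A+B)x_{n+1}\big)^2\le C_2\gamma_n\to0 .
\end{equation}

\textbf{Step 3: strong convergence.} Since $\sigma>0$, the finiteness of $\sum D_n$ is precisely \eqref{drops}. By Lemma \ref{compact}, a subsequence of $\{x_n\}$ converges strongly to some $p$, and $p\in\Omega$ by \eqref{res0}. The convergent sequence $\norm{x_n-p}_{M_n}$ therefore has limit $0$, so $x_n\to p$.

\textbf{Step 4: the case $\theta_n=0$.} Now $y_n=x_n$, and (a) follows from \eqref{basic} and $M\preceq M_n\preceq(1+\sigma/\mu)M$. Put $\Delta_n=\inf_{z\in\Omega}\norm{x_n-z}_{M_n}^2$. Then $\Delta_{n+1}\le\Delta_n-\gamma_n$. Under the assumption in (b), \eqref{res0} gives $\Delta_{n+1}\le C_3\gamma_n$ for some $C_3$ and all large $n$. Hence $\Delta_{n+1}\le\frac{C_3}{1+C_3}\Delta_n$ eventually. Finally, (a) implies $\norm{p-z}_M\le\norm{x_n-z}_{M_n}$ for every $z\in\Omega$, so $\norm{x_n-p}_M\le2\sqrt{\Delta_n}$. This proves (b).
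\end{proof}

\begin{remark}
Resolvents in the new metrics can be avoided. Let $T$ be any firmly nonexpansive operator with a fixed point. Theorem \ref{strong}, applied with $A=0$, $B=I-T$, $M=I$, $\lambda=1$ and $\alpha_n=\theta_n=0$, shows that
\[
x_{n+1}=x_n-(I+\sigma S_n)^{-1}(x_n-Tx_n)
\]
converges strongly to a fixed point of $T$. This is the ordinary iteration of $T$ with coordinatewise relaxation parameters in $[(1+\sigma)^{-1},1]$. It applies to the Douglas--Rachford operator, and to $T=\frac12(I+J_M)$ in the space $(H,\ip\cdot\cdot_M)$.
\end{remark}

\subsection{The barrier for algorithms of Fej\'er type}

We need two constructions. The first is a family of cones that shrinks continuously to a point, although each member contains an infinite-dimensional subspace.

\begin{lemma}\label{cones}
For every orthonormal sequence $f_1,f_2,\dots$ there are closed convex cones $C(t)\subset\cspan\{f_k:k\ge1\}$, $t\ge0$, with the following properties.
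\begin{enumerate}
\item[(i)] The cones decrease with $t$, $f_1\in C(0)$, and $\bigcap_tC(t)=\{0\}$.
\item[(ii)] Each $C(t)$ contains $\cspan\{f_k:k\ge k_0\}$ for some $k_0\ge2$.
\item[(iii)] If $q\in C(t)$ and $\tau>0$, there is $q'\in C(t+\tau)$ with $\norm{q'}=\norm q$ and $\norm{q'-q}\le\tau\norm q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t=(i-1)\pi+\varphi$, with $i\ge1$ and $\varphi\in[0,\pi]$, let
\[
C(t)=\big\{r(\sin\psi\,f_i-\cos\psi\,f_{i+1}):r\ge0,\ \varphi\le\psi\le\pi\big\}+\cspan\{f_k:k\ge i+2\}.
\]
At $t=i\pi$, both descriptions give the half-space $\ip\cdot{f_{i+1}}\ge0$ of $\cspan\{f_k:k\ge i+1\}$, so the definition is consistent. Properties (i) and (ii) are immediate. For (iii), split $[t,t+\tau]$ at the multiples of $\pi$. On each piece, rotate the planar component of $q$ through an angle no larger than the length of that piece.
\end{proof}

The second construction lets us shrink the solution set without changing what the algorithm has already seen. Fix an algorithm of Fej\'er type.

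A \emph{list} is a finite or infinite sequence of pairs $(K_k,\omega_k)$, where $\Ball\supset K_1\supset K_2\supset\cdots$ are nonempty closed convex sets and $\omega_k\in(0,1]$. The \emph{function of the list} is the Moreau envelope $h$ of
\[
\phi=\sup_k\omega_k\dist(\cdot,K_k)^2 .
\]
The intersection of the $K_k$ is nonempty by weak compactness. Hence $h\in\F$ and $\Omega_h=\bigcap_kK_k$.

A \emph{position} consists of a finite list, a cap $\bar\omega\in(0,1]$, and a finite initial part of the run of the algorithm on the function of that list. We require this part of the run to be the same for every continuation of the list whose new weights are at most $\bar\omega$. The last set of the list is the \emph{current set}. A position \emph{extends} another if its list is such a continuation, its cap is no larger, and its part of the run contains the earlier one. An infinite chain of extensions determines a limit list, and the run on the function of that list contains all the parts recorded along the chain.

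We can always extend a position by a \emph{cut}, that is, by appending any nonempty closed convex subset of the current set, with weight $\bar\omega$. Fix a unit vector $f_0$. Below, an \emph{interval} is a compact interval of positive length.

\begin{lemma}\label{trial}
Consider a position with current set $K+\Lambda f_0$, where $K\subset f_0^\perp$ and $\Lambda$ is an interval. There are $h\in\F$ and $\xi\in\Lambda$ with the following properties.
\begin{enumerate}
\item[(i)] The run on $h$ continues that of the position, and its weak limit satisfies $p\in K+\xi f_0\subset\Omega_h$.
\item[(ii)] For every large $n'$, the run on $h$ through iteration $n'$ is the recorded part of an extension with current set $K+\Lambda'f_0$. Here $\Lambda'\subset\Lambda$ is an interval containing $\xi$, and it can be taken arbitrarily short.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that a position can be extended by the next call $(x,P)$ whenever $x$ lies outside the current set. Let $\phi$ belong to the present finite list, let $y$ be the point in the answer, and put $v=\prox_\phi y$. If $v$ were in the current set, then $0\le\phi\le\norm{\cdot-v}^2$ would give $\partial\phi(v)=\{0\}$. Then $y=v$, the gradient at $y$ would vanish, and $x=y$ would be in the current set. Hence $\phi(v)>0$.

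Lower the cap so that $\bar\omega(\norm v+1)^2\le\phi(v)$. For any continuation respecting this cap, the corresponding function $\tilde\phi$ satisfies $\tilde\phi\ge\phi$ and $\tilde\phi(v)=\phi(v)$. So $v=\prox_{\tilde\phi}y$, the envelope has the same value and gradient at $y$, and the answer is unchanged.

Now run the algorithm indefinitely. Before each call $(x,P)$, make a cut that replaces the present interval by a subinterval not containing $\ip x{f_0}$, and then answer the call as above. Let $h$ be the function of the limit list. The procedure reproduces the run on $h$, so every iteration is completed. We have $\Omega_h=K+\Lambda_\infty f_0$, where $\Lambda_\infty$ is the intersection of the intervals. Taking $\xi=\ip p{f_0}$ gives (i). For (ii), stop after iteration $n'$ and make one more cut around $\xi$.
\end{proof}

\begin{theorem}\label{barrier}
For every algorithm of Fej\'er type, there is a function $h\in\F$ with a unique minimizer $x^*$ such that $x_n$ converges to $x^*$ weakly but not strongly.
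\end{theorem}

The idea is to offer the algorithm a cone of solutions and see where it converges. If the limit is far from the apex, we turn the cone slightly. If it is close to the apex, we start again with a new cone. The Fej\'er inequality will permit only finitely many restarts.

\begin{proof}
With $\mu$ as in Definition \ref{fejer}, put
\[
\ell=\frac{\sqrt\mu}4,\qquad r_j=\frac\ell j,\qquad\Sigma_n=\frac1\mu\sum_{k=1}^n\big(\varepsilon_k+\norm{M_k-M_{k-1}}\big).
\]
If $G\succeq\mu I$ and $\norm w_G=\ell$, then $\norm w\le1/4$.

\textbf{Step 1: states and their scores.} A \emph{state} consists of
\begin{itemize}
\item an integer $j\ge1$, a number $t\ge0$, and an orthonormal sequence in $f_0^\perp$ with its cones $C(\cdot)$;
\item an apex $a\in f_0^\perp$ with $\norm a\le1/4$, a nonzero vector $v\in C(t)$, and an interval $\Lambda\subset[0,1/2]$;
\item a position whose run ends with some iteration $n$ and whose current set is $K+\Lambda f_0$, where $K=\frac12\Ball\cap(a+C(t))$.
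\end{itemize}
The \emph{score} of the state is
\[
\Psi=\max_{\xi\in\Lambda}V_n\Big(a+\xi f_0+\ell\frac v{\norm v_{M_n}}\Big)-\Sigma_n .
\]
For the first state, take any orthonormal sequence in $f_0^\perp$, with $j=1$, $t=0$, $a=0$ and $v=f_1$. Its position is obtained by applying Lemma \ref{trial} to the empty run and the one-term list with set $K+[0,1/2]f_0$.

\textbf{Step 2: a trial run.} Suppose that the $k$th state has been constructed. Take $h$ and $\xi$ from Lemma \ref{trial}. For the run on $h$, let $p,G,E$ be as in Lemma \ref{limit}, let $V=\lim V_n$ on $\Omega_h$, and let $\Sigma_\infty=\lim\Sigma_n$. Put
\[
c=a+\xi f_0,\qquad q=p-c\in C(t),\qquad s=\norm q_G .
\]
Since $\norm q\le3/4$, we have $s\le\mu^{-1/2}$ and $\ell s\le1/4$.

The point $z=c+\ell v/\norm v_{M_n}$ belongs to $K+\xi f_0\subset\Omega_h$. Put $\ell'=\norm{z-c}_G$. By Lemma \ref{limit} and (F1),
\[
(\ell'-s)^2+E\le V(z)\le V_n(z)+\sum_{i>n}\varepsilon_i .
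\]
Also $|\ell'^2-\ell^2|\le\norm{G-M_n}/16$, so $|\ell'-\ell|\le\norm{G-M_n}/(4\sqrt\mu)$. As $|\ell+\ell'-2s|\le2\mu^{-1/2}$, it follows that $(\ell-s)^2\le(\ell'-s)^2+\mu^{-1}\norm{G-M_n}$. Consequently,
\begin{equation}\label{key}
(\ell-s)^2+E-\Sigma_\infty\le\Psi .
\end{equation}

We now define the next state, whose data carry primes. Its position comes from Lemma \ref{trial}(ii). We always take $n'>n$, and $\Lambda'$ at most half as long as $\Lambda$.

\textbf{Step 3: if $s>r_j/2$, turn the cone.} Keep $j$, $a$ and the orthonormal sequence, and put $t'=t+1/k$. By Lemma \ref{cones}(iii), there is a nonzero $v'\in C(t')$ with $\norm{v'-q}\le\norm q/k$. Then $\norm{v'-q}_G\le s/(\mu k)$, and the vector $\hat v=v'/\norm{v'}_G$ satisfies $\norm{\hat v-q/s}_G\le2/(\mu k)$. Since $c+\ell\hat v\in\Omega_h$,
\[
V(c+\ell\hat v)=(\ell-s)^2+\ell s\norm{\hat v-q/s}_G^2+E\le(\ell-s)^2+E+\frac1{\mu^2k^2}.
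\]
The functions $V_{n'}$ are uniformly Lipschitz on $\Ball$, and $M_{n'}\to G$. Hence $V_{n'}(c+\ell v'/\norm{v'}_{M_{n'}})$ tends to $V(c+\ell\hat v)$ as $n'\to\infty$. Weak convergence also gives
\[
\liminf_{n'\to\infty}\norm{x_{n'}-c}\ge\norm q>\sqrt\mu\,r_j/2 .
\]
Choose $n'$ large and then $\Lambda'$ short. Cut the current set to $\big(\frac12\Ball\cap(a+C(t'))\big)+\Lambda'f_0$. By \eqref{key} and continuity, the choices can be made so that
\begin{gather}
\Psi'\le\Psi+\frac2{\mu^2k^2},\label{turn}\\
\norm{x_{n'}-a-\xi'f_0}\ge\sqrt\mu\,r_j/2\qquad\text{for all }\xi'\in\Lambda'.\label{far}
\end{gather}

\textbf{Step 4: if $s\le r_j/2$, restart.} We have $c\in\Omega_h$ and
\[
V(c)=s^2+E=(\ell-s)^2+E-\ell^2+2\ell s .
\]
By \eqref{key}, we can choose $n'$ so large that
\begin{equation}\label{apex}
V_{n'}(c)-\Sigma_{n'}<\Psi-\ell^2+\ell r_j+r_{j+1}^2 .
\end{equation}
Let $L\subset C(t)$ be the subspace in Lemma \ref{cones}(ii). Choose $v'\in L$ with
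\[
\norm{v'}_{M_{n'}}=1,\qquad\ip{v'}{u_{n'}-c}_{M_{n'}}=0 .
\]
As the new orthonormal sequence, take a basis of $L$ beginning with $v'/\norm{v'}$, and denote its cones by $C'(\cdot)$. Put $j'=j+1$, $t'=0$ and $a'=a-r_{j+1}v'$.

The subspace $L$ is always orthogonal to the first vector of the sequence in use. Hence the vectors $v'$ chosen at different restarts are mutually orthogonal, and
\[
\norm{a'}^2\le\mu^{-1}\sum_{i\ge2}r_i^2\le\frac1{16}.
\]
Moreover, $a'+C'(0)\subset a+L\subset a+C(t)$. We may therefore cut the current set to $\big(\frac12\Ball\cap(a'+C'(0))\big)+\Lambda'f_0$, which gives a new state. By the choice of $v'$,
\[
V_{n'}(a'+\xi f_0+\ell v')=V_{n'}\big(c+(\ell-r_{j+1})v'\big)=V_{n'}(c)+(\ell-r_{j+1})^2 .
\]
For $\Lambda'$ short enough, \eqref{apex} thus yields
\begin{equation}\label{restart}
\Psi'\le\Psi+\ell r_j-2\ell r_{j+1}+2r_{j+1}^2 .
\end{equation}

\textbf{Step 5: conclusion.} The positions of the successive states form a chain of extensions. Let $h^*\in\F$ be the function of the limit list. The run on $h^*$ contains the runs of all the states. Since $V_n\ge0$, condition (F2) for $h^*$ shows that the scores are bounded below.

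The increases allowed by \eqref{turn} are summable, whereas
\[
\sum_{j\ge1}\big(\ell r_j-2\ell r_{j+1}+2r_{j+1}^2\big)=-\infty .
\]
By \eqref{restart}, there are therefore only finitely many restarts. After the last one, $j$, $a$ and the orthonormal sequence remain fixed, and $t\to\infty$ because $\sum1/k=\infty$. The intervals shrink to a point $\xi^*$. By Lemma \ref{cones}(i), $\Omega_{h^*}$ consists of the single point $x^*=a+\xi^*f_0$. Condition (F3) gives $x_n\rightharpoonup x^*$, while \eqref{far} gives $\norm{x_n-x^*}\ge\sqrt\mu\,r_j/2$ for infinitely many $n$.
\end{proof}

The two theorems meet at an exact threshold.

\begin{corollary}\label{threshold}
For a sequence $\beta_n\in[0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sum\beta_n=\infty$.
\item[(ii)] There are $\mu\in(0,1]$ and an algorithm, in the sense of Definition \ref{algo}, with outputs $x_n$ and $\mu I\preceq M_n\preceq\mu^{-1}I$, such that for every $h\in\F$ the sequence $\{x_n\}$ converges strongly to a minimizer and
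\[
\norm{M_n-M_{n-1}}\le\beta_n,\qquad\norm{x_n-z}_{M_n}\le\norm{x_{n-1}-z}_{M_{n-1}}\qquad(n\ge1,\ z\in\Omega_h).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
If (i) holds, apply Theorem \ref{strong} with $A=0$, $B=\nabla h$, $M=I$, $\lambda=\sigma=1$, $\alpha_n=\theta_n=0$ and $x_0=x_1=0$. If $\sum\beta_n<\infty$, an algorithm as in (ii) is of Fej\'er type with $u_n=x_n$ and $\rho_n=\varepsilon_n=0$, which contradicts Theorem \ref{barrier}.
\end{proof}

\section{Application to Convex Minimization Problem}

We turn to the problem
\begin{equation}\label{min}
\min_{x\in H}F(x),\qquad F=h+g,
\end{equation}
where $h$ is convex with $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. Theorem \ref{strong} applies with $A=\partial g$, $B=\nabla h$ and $M=LI$. We show that the tail rule can also be combined with acceleration, using only the ordinary proximal operator of $g$.

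Let $t_0=1$ and $t_{n+1}=\frac12\big(1+\sqrt{1+4t_n^2}\big)$. With $t_{-1}=0$, we have $t_n^2-t_n=t_{n-1}^2$ and $t_n\ge(n+2)/2$ for $n\ge0$.

\begin{theorem}\label{fista}
Suppose that \eqref{min} has a nonempty solution set $\Omega$. Let $\sigma>0$ and $u_0=x_0\in H$. For $n\ge0$, define
\begin{equation}\label{acc}
\left\{
\begin{array}{l}
M_n=I+\sigma(I+S_n),\\
y_n=(1-t_n^{-1})x_n+t_n^{-1}u_n,\\
x_{n+1}=\prox_{g/L}\big(y_n-L^{-1}\nabla h(y_n)\big),\\
u_{n+1}=u_n+t_nM_n^{-1}(x_{n+1}-y_n),
\end{array}
\right.
\end{equation}
where $S_n$ is obtained from $u_1,\dots,u_n$ by the tail rule with all $\beta_k=1$. Then $\{x_n\}$ converges strongly to a point of $\Omega$, and
\[
F(x_n)-\min F\le(1+2\sigma)\frac{2L\dist(x_0,\Omega)^2}{(n+1)^2}\qquad(n\ge1).
\]
\end{theorem}

For $\sigma=0$, algorithm \eqref{acc} is FISTA and the estimate is that of Beck and Teboulle \cite{BeckT}.

\begin{proof}
Put $s_n=t_n(x_{n+1}-y_n)$, $\rho_0=0$, and $\rho_n=\frac2Lt_{n-1}^2(F(x_n)-\min F)$ for $n\ge1$. By \cite[Lemma 2.3]{BeckT}, whose proof is valid in Hilbert space,
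\[
\tfrac2L\big(F(x_{n+1})-F(v)\big)\le\norm{y_n-v}^2-\norm{x_{n+1}-v}^2\qquad(v\in H).
\]
Take $v=(1-t_n^{-1})x_n+t_n^{-1}z$ with $z\in\Omega$, multiply by $t_n^2$ and use the convexity of $F$. This gives
\[
\rho_{n+1}-\rho_n\le-2\ip{s_n}{u_n-z}-\norm{s_n}^2 .
\]
On the other hand,
\[
\norm{u_{n+1}-z}_{M_n}^2-\norm{u_n-z}_{M_n}^2=2\ip{s_n}{u_n-z}+\norm{s_n}_{M_n^{-1}}^2 .
\]
Since $M_n\succeq(1+\sigma)I$, the function $V_n(z)=\norm{u_n-z}_{M_n}^2+\rho_n$ satisfies
\begin{equation}\label{lyap}
V_{n+1}(z)+\sigma\norm{u_{n+1}-z}_{S_n-S_{n+1}}^2+\frac\sigma{1+\sigma}\norm{s_n}^2\le V_n(z).
\end{equation}
The estimate follows from $\rho_n\le V_0(z)=(1+2\sigma)\norm{x_0-z}^2$.

By \eqref{lyap}, $s_n\to0$, and Lemma \ref{compact} shows that $\{u_n\}$ is relatively compact. The identity $t_n^2x_{n+1}=t_{n-1}^2x_n+t_n(u_n+s_n)$ gives
\begin{equation}\label{mean}
x_{n+1}=\frac1{t_n^2}\sum_{k=0}^nt_k(u_k+s_k),\qquad\sum_{k=0}^nt_k=t_n^2 .
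\end{equation}
The closed convex hull of a compact set is compact, so $\{x_n\}$ is relatively compact. Its cluster points lie in $\Omega$ by lower semicontinuity.

To see that there is only one cluster point, we argue as in the recent proofs of weak convergence of accelerated methods \cite{BFN,JR}. Let $p,p'$ be cluster points, and let $G\succeq I$ be the strong operator limit of the decreasing sequence $M_n$. The difference
\[
V_n(p)-V_n(p')=\ip{M_n(p'-p)}{2u_n-p-p'}
\]
converges, and hence so does $\ip{G(p'-p)}{u_n}$. By \eqref{mean}, $\ip{G(p'-p)}{x_n}$ converges as well. Thus $\norm{p'-p}_G^2=0$.
\end{proof}

The next corollary shows that $\sigma>0$ is needed in both Theorem \ref{strong} and Theorem \ref{fista}. Starting points are arbitrary but fixed.

\begin{corollary}\label{fail}
For each of the following algorithms, there is $h\in\F$ with a unique minimizer for which the iterates converge weakly but not strongly.
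\begin{enumerate}
\item[(a)] Algorithm \eqref{normalS}, with $\lambda\in(0,1]$ and a fixed preconditioner $\mu I\preceq M\preceq\mu^{-1}I$, applied to $(A,B)=(0,\mu\nabla h)$ or to $(\nabla h,0)$. The parameters $\alpha_n,\theta_n$ may be chosen during the run by any deterministic rule that guarantees conditions {\rm(i)} and {\rm(ii)} of Theorem \ref{strong}, with a fixed $\theta$, for every $h\in\F$.
\item[(b)] FISTA, with $g=0$ and $L=1$.
\item[(c)] Any algorithm whose iterates have, for every $h\in\F$, the same weak limit as those of a given algorithm of Fej\'er type.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case we verify Definition \ref{fejer} and apply Theorem \ref{barrier}.

(a) Steps 1 and 2 of the proof of Theorem \ref{strong} remain valid for $\sigma=0$, with $D_n=0$. They show that $\norm{x_n-z}_M$ converges for $z\in\Omega_h$ and that all weak cluster points lie in $\Omega_h$. Opial's lemma \cite{BC} gives weak convergence. Take $u_n=x_n$, $M_n=M$, $\rho_n=0$ and
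\[
\varepsilon_1=\sup_{z\in\Ball}\norm{x_1-z}_M^2,\qquad\varepsilon_{n+1}=\theta\varepsilon_n+C\theta_n\norm{x_n-x_{n-1}}^2,
\]
with $C$ as in \eqref{rec}. These numbers are determined by the run and are summable. By \eqref{rec}, $\delta_n^+\le\varepsilon_n$ for all $n$, which gives (F1).

(b) Inequality \eqref{lyap} with $\sigma=0$ is (F1), and $\rho_n=2t_{n-1}^2h(x_n)$ is available from one additional call. The iterates of FISTA converge weakly to a minimizer whenever one exists \cite{BFN}; see also \cite{BM,JR}. Since now $u_k+s_k=u_{k+1}$, formula \eqref{mean} gives (F3).

(c) Run the two algorithms side by side. Take $x_n$ from the first, and take $u_n,\rho_n,\varepsilon_n,M_n$ from the algorithm of Fej\'er type.
\end{proof}

Part (b) recovers the qualitative conclusion of \cite{Fweak}. Part (c) includes Ces\`aro means, for which an explicit example was given in \cite{BT}. It says more generally that no deterministic averaging, extrapolation or use of additional calls can converge in norm to the weak limit of such a method on every problem. In particular, the limit of \eqref{new} must sometimes differ from that of \eqref{normalS}.

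\section{Applications to Image Restoration Problem}

We model an image as an element of $H=L^2((0,1)^2)$. The observation $b$ is a noisy version of $Kx$, where $K$ is a nonzero bounded linear operator into a Hilbert space, such as a motion blur or a Gaussian blur. Let $\rho\ge0$, and let $Z\subset\mathbb R$ be a closed, possibly unbounded, interval containing $0$. We consider
\begin{equation}\label{image}
\min\Big\{\tfrac12\norm{Kx-b}^2+\rho\norm x_{L^1}:\ x\in H,\ x\in Z\text{ almost everywhere}\Big\}.
\end{equation}
For $Z=\mathbb R$, this is the continuous form of the model used in \cite{AK}. For $\rho=0$ and $Z=[0,\infty)$, it is nonnegative deblurring. The strong convergence theorem of Daubechies, Defrise and De Mol \cite{DDD} concerns penalties on the coefficients in an orthonormal basis, and does not cover these pointwise penalties and constraints.

Put $L=\norm K^2$, and let $\Theta:\mathbb R\to Z$ be soft thresholding at level $\rho/L$ followed by projection onto $Z$. Take the Haar basis, ordered by resolution, in the tail rule.

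\begin{corollary}
Suppose that \eqref{image} has a solution, as it does whenever $Z$ is bounded. Let $\sigma>0$, and run \eqref{acc} with the step
\[
x_{n+1}=\Theta\circ\big(y_n-L^{-1}K^*(Ky_n-b)\big).
\]
Then, for every starting image, $\{x_n\}$ converges in the $L^2$ norm to a solution of \eqref{image}, and the objective values satisfy the estimate of Theorem \ref{fista}.
\end{corollary}

\begin{proof}
Let $h=\frac12\norm{K\cdot-b}^2$, and let $g$ be the sum of $\rho\norm\cdot_{L^1}$ and the indicator function of the constraint. Minimizing pointwise gives $\prox_{g/L}x=\Theta\circ x$, so Theorem \ref{fista} applies. If $Z$ is bounded, a solution exists by weak compactness.
\end{proof}

The blur and the thresholding are evaluated exactly as in FISTA. The only change is that each Haar coefficient of the increment of $u_n$ is multiplied by a factor between $(1+2\sigma)^{-1}$ and $(1+\sigma)^{-1}$. Norm convergence implies that the mean square error of $x_n$ relative to the true image converges to that of the limiting restoration, which weak convergence does not guarantee. The corollary concerns the continuous model. We claim neither a rate of convergence in norm nor a numerical gain on a fixed grid.

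\section{Conclusion}

With a fixed coercive preconditioner, no deterministic choice of parameters, inner steps or averaging makes an algorithm of Fej\'er type strongly convergent on all solvable smooth convex problems. The same holds for uniformly equivalent metrics of finite total variation. By contrast, an arbitrarily small decreasing diagonal correction, chosen along the run, gives strong convergence. It preserves linear convergence under metric subregularity for the method without inertia, and the accelerated bound for FISTA up to the factor $1+2\sigma$.

In Theorem \ref{barrier}, the function depends on the algorithm, and the errors in the Fej\'er inequality must be determined by the run. Randomized algorithms, and errors that depend on the unknown solution, are not covered.

\begin{thebibliography}{99}

\bibitem{AK} E. Alt\i parmak and I. Karahan, A new preconditioning algorithm for finding a zero of the sum of two monotone operators and its application to image restoration problem, arXiv:2108.05151 (2021).

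\bibitem{AA} F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3--11.

\bibitem{BC01} H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001), 248--264.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{BM} H. H. Bauschke and W. M. Moursi, Understanding FISTA's weak convergence: a step-by-step introduction to the 2025 milestone, arXiv:2601.15398 (2026).

\bibitem{BT} H. H. Bauschke and T. T. Tung, Ces\`aro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

\bibitem{BeckT} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183--202.

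\bibitem{BFN} R. I. Bo\c t, J. Fadili and D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, preprint (2025).

\bibitem{BuiC} M. N. B\`ui and P. L. Combettes, The Douglas--Rachford algorithm converges only weakly, SIAM J. Control Optim. 58 (2020), 1118--1120.

\bibitem{CV1} P. L. Combettes and B. C. V\~u, Variable metric quasi-Fej\'er monotonicity, Nonlinear Anal. 78 (2013), 17--31.

\bibitem{CV2} P. L. Combettes and B. C. V\~u, Variable metric forward-backward splitting with applications to monotone inclusions in duality, Optimization 63 (2014), 1289--1318.

\bibitem{DDD} I. Daubechies, M. Defrise and C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, Comm. Pure Appl. Math. 57 (2004), 1413--1457.

\bibitem{DGZ} R. Deville, G. Godefroy and V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, 1993.

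\bibitem{Dixit} A. Dixit, D. R. Sahu, P. Gautam, T. Som and J. C. Yao, An accelerated forward-backward splitting algorithm for solving inclusion problems with applications to regression and link prediction problems, J. Nonlinear Var. Anal. 5 (2021), 79--101.

\bibitem{Fweak} FISTA converges only weakly, preprint, arXiv:2612.10287 (2026).

\bibitem{GL} A. Genel and J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81--86.

\bibitem{Guler} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403--419.

\bibitem{Halpern} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957--961.

\bibitem{Hundal} H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35--61.

\bibitem{JR} U. Jang and E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, preprint (2025).

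\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964--979.

\bibitem{LP} D. A. Lorenz and T. Pock, An inertial forward-backward algorithm for monotone inclusions, J. Math. Imaging Vision 51 (2015), 311--325.

\bibitem{Moudafi} A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46--55.

\bibitem{NY} A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{Neumann} E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci. 11 (2015), no.~4.

\bibitem{SS} M. V. Solodov and B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, Math. Program. 87 (2000), 189--202.

\end{thebibliography}

\end{document}
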